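# A Short Completeness Proof for the Inference of Local Single Occurrence XML Schemas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bex, Neven and Vansummeren's algorithm *i*Local recovers any $k$-local single occurrence XML Schema Definition, up to equivalence, from a $k$-complete corpus of documents. The difficulty of this theorem lies in an imported subroutine, which must turn a single occurrence automaton into an equivalent single occurrence regular expression whenever one exists. We give an elementary, self-contained proof that includes this step. We realize the subroutine as a six-line, polynomial-time recursion, whose correctness follows from one closure property and a look at the outermost operator of a smallest expression. We then prove the theorem for *i*Local with this subroutine, or with any other that meets the same requirement. The rewrite rules of the originally imported subroutine are replaced rather than verified.

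## 1. INTRODUCTION

An XML Schema Definition (XSD) can let the content of an element depend on where the element occurs. In a bibliography, for example, a `name` below `author` may need the children `first` and `last`, while a `name` below `publisher` has no child elements. To infer such a schema from documents, one must find both the relevant contexts and a regular expression for each context.

By Gold's theorem [13], positive examples do not suffice to do this for all XSDs. Bex, Neven and Vansummeren [5] therefore consider XSDs in which a context consists of the last $k$ names on the path from the root, and no name occurs twice in a regular expression. Their main theorem [5, Theorem 1] says that their algorithm *i*Local recovers every such XSD from a corpus that exhibits all short paths and all short sequences of children.

**Setting.** For each context, *i*Local builds an automaton from the observed sequences of children and passes it to a subroutine ToSore. This subroutine is imported from [3] and is described in [5] only by two guarantees:

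- it is *sound*: the single occurrence expression it returns matches every string that the automaton accepts;
- it is *exact*: if any single occurrence expression is equivalent to the automaton, then the returned one is.

The theorem is stated in [5] without proof. Once exactness is granted the proof is short, so a simplification has to address this subroutine.

**Contributions.**

- We give a sound and exact subroutine, Split, with a short correctness proof. It takes the automaton apart at an outermost operator. Any split into a product or a union will do, provided both parts of a union agree on the empty string. The reason is that expressions for the parts arise from an expression for the whole by substituting constants for names.
- We prove the completeness theorem, under its original hypotheses on the schema and the corpus, for *i*Local with Split or any other exact subroutine.

With Split, the proof relies on no cited result. We do not reprove that the particular rewrite rules of [3] are exact. To apply the theorem to that implementation, one uses its published guarantee.

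**Outline.** Section 2 compares the argument with earlier ones, and Section 3 fixes notation. Sections 4 and 5 contain the proof, first for expressions and then for schemas. Section 6 bounds the running time of Split, and Section 7 concludes.

## 2. RELATED WORK

**XSD inference.** The algorithm *i*Local, its completeness theorem and the schema definitions below are from [5]. That the type of an element is determined by its path from the root was observed by Martens et al. [14]. The automaton learner *i*SOA is due to García and Vidal [11].

**From expressions to automata.** Proposition 1 is Glushkov's construction [12] for expressions without repeated names; see also Berstel and Pin [1]. Proposition 2 is from [3, 5]. The operation $A^\circ$ and the case distinction in Proposition 3(c) come from Brüggemann-Klein's star normal form [6], adjusted to retain the empty string. We include proofs of all three.

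**From automata to expressions.** Exhaustive search, as used in [2], takes exponential time. We know of three efficient approaches.

Bex et al. [3, 4] rewrite the automaton bottom-up, contracting states into states labeled by expressions. Exactness then requires showing that the rewriting cannot reach a dead end.

Caron and Ziadi [8] characterize Glushkov automata by two recursive conditions on strongly connected components, together with reducibility of an acyclic graph under three rules. They already undo iteration by deleting feedback edges. Their rule for optional subexpressions is delicate and was corrected by Caron and Flouret [7].

Closest to Split is the recursive algorithm Soa2Sore of Freydenberger and Kötzing [10]. It contracts strongly connected components, inserts auxiliary states for the empty string, extracts the states reachable only through a given state, and merges states chosen by a maximality condition on reachability. It achieves more than is needed here, namely a minimal generalization of every input.

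The simplification in this paper consists in doing without these devices. The correctness proof of Split has no states labeled by expressions, no auxiliary states, no analysis of strongly connected components and no rule for choosing among splits. Its pattern, a recursive decomposition justified by closure under restriction, is familiar from cographs [9].

## 3. BACKGROUND

**Regular expressions.** Expressions are built from the empty string $\lambda$ and element names (*names* for short) by the operations $rs$, $r+s$, $r?$, $r^+$ and $r^*$. There is no symbol for the empty language. Hence the language $L(r)$ is nonempty, and every name in $r$ occurs in some string of $L(r)$. A *single occurrence regular expression* (SORE) is an expression in which no name occurs twice.

**XML fragments.** A *fragment* is a sequence

$$f=\langle a_1\rangle f_1\langle/a_1\rangle\cdots\langle a_\ell\rangle f_\ell\langle/a_\ell\rangle\qquad(\ell\ge 0)\tag{1}$$

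where the $a_i$ are names and the $f_i$ are fragments. Its *top string* is $a_1\cdots a_\ell$. A *path* is a string of names. The only fragment *below* the path $\lambda$ in $f$ is $f$ itself. The fragments below $ap$ in $f$ are those below $p$ in some $f_i$ with $a_i=a$.

Let $p|_k$ consist of the last $k$ names of $p$, with $p|_k=p$ if $|p|\le k$. A *corpus* $\mathcal C$ is a finite set of fragments. We write $\mathrm{paths}(\mathcal C)$ for the set of paths that have a fragment, possibly empty, below them in some member of $\mathcal C$. We write $k\text{-strings}(\mathcal C,p|_k)$ for the set of top strings of all fragments that lie, in a member of $\mathcal C$, below a path $q$ with $q|_k=p|_k$.

**XML Schema Definitions.** We use the model of [5].

**Definition 1.** *An XSD $D=(T,\rho,\tau)$ has a finite set $T$ of types, an expression $\rho(t)$ for each type $t$, and a type $\tau(t,a)$ for each name $a$ in $\rho(t)$. The fragment (1) belongs to $\mathcal F(D,t)$ if $a_1\cdots a_\ell\in L(\rho(t))$ and $f_i\in\mathcal F(D,\tau(t,a_i))$ for all $i$. If every $\rho(t)$ is a SORE, then $D$ is a SOXSD.*

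**Locality.** Given a start type $t$, put $t_\lambda=t$ and $t_{pa}=\tau(t_p,a)$. Call the path $p$ *legal* if $t_p$ is defined.

**Definition 2.** *The pair $(D,t)$ is $k$-local if $t_p=t_q$ for all legal paths $p,q$ with $p|_k=q|_k$.*

## 4. INFERENCE OF SOREs

**Automata.** We identify an automaton with its set of edges.

**Definition 3.** *A single occurrence automaton (SOA) is a finite set $A$ of edges $(x,y)$, where $x$ is a name or the symbol* in, *and $y$ is a name or the symbol* out. *Its language $L(A)$ consists of the strings $a_1\cdots a_\ell$ for which $\mathrm{in},a_1,\dots,a_\ell,\mathrm{out}$ is a walk in $A$. It is* trim *if it is nonempty and each of its edges lies on such an accepting walk.*

We write $e=(\mathrm{in},\mathrm{out})$ for the edge that accepts $\lambda$. For a set $S$ of strings, $i\mathrm{SOA}(S)$ consists of the edges of the walks $\mathrm{in},a_1,\dots,a_\ell,\mathrm{out}$ with $a_1\cdots a_\ell\in S$. It is trim when $S\neq\emptyset$. A trim SOA $A$ equals $i\mathrm{SOA}(L(A))$, so it is determined by its language.

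Let $\mathrm{first}(A)$ be the set of names $a$ with $(\mathrm{in},a)\in A$, and $\mathrm{last}(A)$ the set of names $a$ with $(a,\mathrm{out})\in A$. Define the *feedback pairs* of $A$, and the results of adding and removing them, by

$$\mathrm{fb}(A)=\mathrm{last}(A)\times\mathrm{first}(A),\qquad A^+=A\cup\mathrm{fb}(A),\qquad A^\circ=A-\mathrm{fb}(A).$$

Note that $A$, $A^+$ and $A^\circ$ have the same feedback pairs.

Let $B$ and $C$ be SOAs without a common name. Their *product* $B\cdot C$ consists of the edges of $B$ not entering out, the edges of $C$ not leaving in, and a *crossing edge* $(x,y)$ whenever $(x,\mathrm{out})\in B$ and $(\mathrm{in},y)\in C$. We have

$$L(B\cup C)=L(B)\cup L(C),\qquad L(B\cdot C)=L(B)L(C),\qquad L(A^+)=L(A)^+.\tag{2}$$

Indeed, an accepting walk of $B\cup C$ stays within $B$ or within $C$. One of $B\cdot C$ uses exactly one crossing edge, where it can be cut into accepting walks of $B$ and $C$. One of $A^+$ can be cut at all its feedback pairs into accepting walks of $A^\circ\subseteq A$. The reverse inclusions follow by joining walks. The same cutting and joining shows that $B\cup C$, $B\cdot C$, $A^+$ and $A^\circ$ are trim when $A$, $B$ and $C$ are.

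**Proposition 1.** *For every SORE $r$ there is a unique trim SOA $G(r)$ with language $L(r)$.*

*Proof.* Put $G(\lambda)=\{e\}$, $G(a)=\{(\mathrm{in},a),(a,\mathrm{out})\}$, and

$$G(r+s)=G(r)\cup G(s),\qquad G(rs)=G(r)\cdot G(s),\qquad G(r^+)=G(r)^+.$$

Read $r?$ as $r+\lambda$ and $r^*$ as $r^++\lambda$, and apply (2). □

**Proposition 2.** *Let $r$ be a SORE with $n$ names. If $S\subseteq L(r)$ contains every string of $L(r)$ of length at most $2n$, then $i\mathrm{SOA}(S)=G(r)$.*

*Proof.* From $S\subseteq L(r)$ we get $i\mathrm{SOA}(S)\subseteq G(r)$. Conversely, extend an edge $(x,y)$ of $G(r)$ by shortest walks from in to $x$ and from $y$ to out. Each of these two walks visits at most $n$ names, so the whole walk spells a string of $S$. □

**Taking automata apart.** Call an SOA *expressible* if it is $G(r)$ for some SORE $r$. The parts of an expressible automaton are again expressible.

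**Proposition 3.** *Let $B$ and $C$ be trim SOAs without a common name.*

*(a) If $B\cdot C$ is expressible, then so are $B$ and $C$.*

*(b) If $B\cup C$ is expressible, and $e$ lies in both or neither of $B$ and $C$, then $B$ and $C$ are expressible.*

*(c) If an SOA $A$ is expressible, then so is $A^\circ$.*

*Proof.* (a) In a SORE for $L(B)L(C)$, replace the names of $C$ by $\lambda$. This erases those names from every matched string. Since $L(C)\ne\emptyset$, the result is a SORE for $L(B)$. The argument for $C$ is symmetric.

(b) By the assumption on $e$, the language $L(B)$ consists of the strings of $L(B)\cup L(C)$ that contain no name of $C$. So take a SORE for the union and replace the names of $C$ by a temporary symbol $\emptyset$ for the empty language. Simplify using

$$\emptyset+s=s+\emptyset=s,\qquad \emptyset s=s\emptyset=\emptyset^+=\emptyset,\qquad \emptyset?=\emptyset^*=\lambda.$$

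Since $L(B)$ is nonempty, the symbol disappears, leaving a SORE for $L(B)$. Again $C$ is symmetric.

(c) Use induction along the construction in Proposition 1. The automata $G(\lambda)$ and $G(a)$ are unchanged by $\circ$. The inductive steps are the identities $(B^+)^\circ=B^\circ$, $(B\cup C)^\circ=B^\circ\cup C^\circ$ and

$$(B\cdot C)^\circ=\begin{cases}B\cdot C&\text{if }e\notin B,\ e\notin C,\\ B^\circ\cdot C&\text{if }e\notin B,\ e\in C,\\ B\cdot C^\circ&\text{if }e\in B,\ e\notin C,\\ B^\circ\cup C^\circ&\text{if }e\in B,\ e\in C.\end{cases}$$

The first two are immediate. For the third, $\mathrm{first}(B\cdot C)$ is $\mathrm{first}(B)$, together with $\mathrm{first}(C)$ if $e\in B$. Likewise $\mathrm{last}(B\cdot C)$ is $\mathrm{last}(C)$, together with $\mathrm{last}(B)$ if $e\in C$. No edge leads from a name of $C$ to a name of $B$. So $\circ$ deletes the edges in $\mathrm{fb}(B)$ if $e\in C$, those in $\mathrm{fb}(C)$ if $e\in B$, those in $\mathrm{last}(B)\times\mathrm{first}(C)$ if both hold, and nothing else. When both hold, the remaining crossing edges are exactly the edges of $B$ entering out and the edges of $C$ leaving in. □

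**The translation.** Algorithm 1 executes the first line that applies. In lines 2 and 3, $B$ and $C$ range over trim SOAs with disjoint, nonempty sets of names, and any choice is allowed.

---

**Algorithm 1** Split

**Input:** a trim SOA $A$ with names $a_1,\dots,a_n$

**Output:** a SORE over these names

1. **if** $A=G(r)$, where $r$ is $\lambda$ or a name, **return** $r$
2. **if** $A=B\cdot C$, **return** $\mathrm{Split}(B)\,\mathrm{Split}(C)$
3. **if** $A=B\cup C$, with $e$ in both or neither, **return** $\mathrm{Split}(B)+\mathrm{Split}(C)$
4. **if** $A=A^+$, **return** $\mathrm{Split}(A^\circ)^+$
5. **if** $e\in A$, **return** $\mathrm{Split}(A-\{e\})?$
6. **return** $(a_1+\dots+a_n)^*$

---

For example, on $i\mathrm{SOA}(\{aab,\,aba\})$, line 4 removes the edges $(a,a)$ and $(b,a)$. Line 2 splits the rest into $G(a)$ and $G(b?)$, and lines 5 and 1 complete the output $(a\,b?)^+$.

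Line 5 is placed late on purpose. Deleting $e$ can destroy expressibility, as it does for $G(a?\,b?)$, but it is safe once lines 1–4 have failed.

**Proposition 4.** *For every trim SOA $A$, $\mathrm{Split}(A)$ is a SORE whose language contains $L(A)$. If $A$ is expressible, the two languages are equal.*

*Proof.* Past line 1, $A$ has a name, so $\mathrm{fb}(A)\neq\emptyset$. Every recursive call therefore receives a trim SOA with fewer names, or with the same names and fewer edges, and the recursion terminates. The output is a SORE because $B$ and $C$ share no name. By (2), each of lines 1–5 returns an expression for $L(A)$ if its recursive calls return expressions for their arguments; in line 4 we use $(A^\circ)^+=A^+=A$. Line 6 can only enlarge the language, and all operators are monotone. This proves containment.

For equality, it remains to show that a call on an expressible $A$ stops before line 6 and passes on only expressible automata. If one of lines 1–4 applies, this follows from Proposition 3. Suppose none does, and choose a SORE $r$ with $G(r)=A$ whose syntax tree is as small as possible.

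- Since line 1 fails, $r$ is neither $\lambda$ nor a name.
- Since line 4 fails, $r$ is neither $s^+$ nor $s^*$.
- Nor is $r$ of the form $ss'$ or $s+s'$. If both operands contained a name, line 2 or 3 would apply to $G(s)$ and $G(s')$, in line 3 after adding $e$ to both if $e\in A$. If one operand, say $s'$, contained no name, then $L(s')=\{\lambda\}$, and $r$ could be shortened to $s$ or $s?$, respectively.

Hence $r=s?$, and $\lambda\notin L(s)$ by minimality. So line 5 applies, and its argument $A-\{e\}=G(s)$ is expressible. □

## 5. INFERENCE OF LOCAL SOXSDs

**The algorithm.** Algorithm 2 restates *i*Local from [5]. Its subroutine ToSore maps trim SOAs to SOREs. As in the Introduction, the subroutine is *exact* if it preserves the language of every expressible SOA. By Proposition 4, Split is exact.

---

**Algorithm 2** *i*Local

**Input:** a natural number $k$ and a corpus $\mathcal C$

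**Output:** an XSD $D'=(T',\rho',\tau')$ and its start type

1. $T':=\{p|_k : p\in\mathrm{paths}(\mathcal C)\}$
2. **for** each $u\in T'$, set $\rho'(u):=\mathrm{ToSore}(i\mathrm{SOA}(k\text{-strings}(\mathcal C,u)))$
3. **for** each $pa\in\mathrm{paths}(\mathcal C)$, set $\tau'(p|_k,a):=(pa)|_k$
4. **return** $(D',\lambda)$

---

Line 3 is unambiguous because $(pa)|_k$ depends only on $p|_k$ and $a$.

**Definition 4.** ([5]) *Let $D$ have $m$ types. A corpus $\mathcal C$ is $k$-complete for $(D,t)$ if*

*(i) $\mathcal C\subseteq\mathcal F(D,t)$;*

*(ii) every legal path of length at most $m+k+1$ is in $\mathrm{paths}(\mathcal C)$; and*

*(iii) for every legal path $p$ of length at most $m+k+1$, the set $k\text{-strings}(\mathcal C,p|_k)$ contains each string of $L(\rho(t_p))$ whose length is at most twice the number of names in $\rho(t_p)$.*

**Theorem 1.** *Let ToSore be Split, or any other exact subroutine. For every $k$-local SOXSD $(D,t)$ and every corpus $\mathcal C$ that is $k$-complete for it,*

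$$\mathcal F(i\mathrm{Local}(k,\mathcal C))=\mathcal F(D,t).$$

*Proof.* Fix a legal path $p$ of any length, and let $S=k\text{-strings}(\mathcal C,p|_k)$. We first show that

$$i\mathrm{SOA}(S)=G(\rho(t_p)).\tag{3}$$

By (i) and induction on $|q|$, every $q\in\mathrm{paths}(\mathcal C)$ is legal, and every fragment below $q$ in the corpus lies in $\mathcal F(D,t_q)$. Locality then gives $S\subseteq L(\rho(t_p))$.

Next, there is a legal path $q$ with $q|_k=p|_k$, $t_q=t_p$ and $|q|\le m+k-1$. If $|p|\le k$, take $q=p$. Otherwise write $p=uv$ with $|v|=k$, and take $q=u'v$, where $u'$ is a shortest legal path with $t_{u'}=t_u$. The prefixes of $u'$ have distinct types, so $|u'|\le m-1$. Condition (iii) for $q$ and Proposition 2 now give (3).

By (3), $S$ is nonempty, so $p|_k\in T'$. Also by (3), each name $a$ of $\rho(t_p)$ occurs in a string of $S$, so $wa\in\mathrm{paths}(\mathcal C)$ for some $w$ with $w|_k=p|_k$. Exactness and line 3 of Algorithm 2 therefore yield

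$$L(\rho'(p|_k))=L(\rho(t_p)),\qquad \tau'(p|_k,a)=(pa)|_k\ \text{ for every name } a \text{ of }\rho(t_p).\tag{4}$$

Finally, we show by induction on a fragment $f$, written as in (1), that for all legal $p$,

$$f\in\mathcal F(D,t_p)\iff f\in\mathcal F(D',p|_k).$$

By (4), both sides impose the same condition on the top string $a_1\cdots a_\ell$. If that condition holds, each $pa_i$ is legal. The remaining conditions are then $f_i\in\mathcal F(D,t_{pa_i})$ on the left and, by (4), $f_i\in\mathcal F(D',(pa_i)|_k)$ on the right. These are equivalent by induction. Taking $p=\lambda$ proves the theorem. □

The proof does not use condition (ii), and it needs (iii) only for paths of length at most $m+k-1$.

## 6. RUNTIME

Theorem 1 makes no claim about running time, but the short proof does not come at the price of an exponential search.

**Proposition 5.** *Split can be implemented to run in time $O(n^4)$ on trim SOAs with $n\ge1$ names.*

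*Proof.* Lines 2 and 3 partition the names, so together they are executed at most $n-1$ times. For a fixed set of names, each of lines 4 and 5 is executed at most once, because neither changes the feedback pairs or adds an edge. There are thus $O(n)$ calls, and it suffices to handle each in time $O(n^3)$. Only lines 2 and 3 need comment.

Line 3 applies exactly when the undirected graph induced on the names is disconnected. Let $B$ consist of the edges touching one component and $C$ of those touching the other names, and add $e$ to both if $e\in A$.

For line 2, suppose $A=B\cdot C$, where $B$ has the set of names $X$ and $C$ has the set $Y$. Every name in $X$ reaches all of $Y$, and no name in $Y$ reaches $X$. So $Y$ consists of the names that reach at most $|Y|$ names, counting themselves. One transitive closure thus yields at most $n-1$ candidate partitions, one for each value of $|Y|$.

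A partition determines the factors. To get $B$, take the edges of $A$ that start in $X\cup\{\mathrm{in}\}$ and replace each target outside $X$ by out. Obtain $C$ symmetrically. Testing $A=B\cdot C$ takes time $O(n^2)$. If the test succeeds, $B$ and $C$ are trim, as one sees by cutting the accepting walks of $A$ at their crossing edges. □

## 7. CONCLUSIONS

We have proved that *i*Local, with an exact subroutine, recovers every $k$-local SOXSD from a $k$-complete corpus, and we have supplied such a subroutine with a full proof. The theorem rests on two shortest-walk arguments, one for strings and one for paths, and on the fact that the parts of an expressible automaton are expressible. On automata that are not expressible, Split is sound but may generalize coarsely. Such inputs do not arise under the hypotheses of Theorem 1. For incomplete corpora, line 6 can call a more careful sound method, such as those of [3, 10], without affecting the theorem.
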